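# The Worst-Case Order of Convergence of the Damped Newton Log-Barrier Method for Nonlinear Programs with Linear Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a nondegenerate solution of a nonlinear program, the sphere of convergence of Newton's method shrinks with the barrier parameter for the barrier system, but not for the primal-dual system. We determine what this costs in iterations. From a point of the trajectory close to the solution, a primal-dual method reaches accuracy $\varepsilon$ within $\log_2\log_2(1/\varepsilon)+O(1)$ Newton steps. We prove that the Newton log-barrier method with bounded positive step lengths needs $(3-o(1))\log_2\log_2(1/\varepsilon)$ steps in the worst case, however its barrier parameters and step lengths are chosen. The examples are convex and nondegenerate. They have a linear objective, uniformly bounded derivatives up to order three, and $O((\log\log(1/\varepsilon))^3)$ variables.

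For linear objectives the constant 3 is sharp. One fixed schedule of parameters attains R-order $2^{1/3}$ locally on every nondegenerate problem with a linear objective and Lipschitz continuous Hessians. No schedule fixed in advance, with bounded positive step lengths, guarantees a higher R-order, even in one variable.

**Key words.** logarithmic barrier method; primal-dual method; sphere of convergence; order of convergence; lower bounds

## 1 Introduction

The trajectory of an inequality constrained optimization problem can be described by two equivalent systems of equations. The *barrier system* says that the gradient of the logarithmic barrier function vanishes. The *perturbed system* treats the multipliers as unknowns and perturbs the complementarity conditions. Damped Newton steps on the first system give the Newton log-barrier method, and on the second they give the Newton primal-dual method.

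Villalobos, Tapia, and Zhang [14] compared the two systems on nondegenerate problems. They proved that the radius of the sphere of convergence of Newton's method has the order of the barrier parameter $\mu$ for the barrier system, and is bounded away from zero for the perturbed system. They expected the shrinking radius to force more iterations. A radius alone does not imply this, because a method may choose its parameters so that every iterate falls inside the next small sphere.

Indeed, barrier methods can converge quickly. M. H. Wright [15] explained why the full Newton step after a reduction of $\mu$ is often infeasible. Extrapolation [5, 7] and modified Hessians [4] repair that step. For a linear objective, S. J. Wright and Jarre [17] showed that damping suffices, and S. J. Wright [16] obtained superlinear convergence. Nesterov and Tunçel [10] proved superlinear convergence for conic problems. For primal affine scaling in linear programming, which is a limiting case of the barrier method, Tsuchiya and Monteiro [13] obtained two-step superlinear convergence and Saigal [11] obtained three-step quadratic convergence. Primal-dual methods converge quadratically with one Newton step per iteration [6].

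These results analyze particular choices of parameters. To our knowledge, no earlier result excludes a choice that makes the barrier method locally as fast as the primal-dual method. Known lower bounds for interior-point methods, such as [1, 2, 12], come from the global shape of the trajectory and apply to primal-dual methods as well.

In this paper we show that no such choice exists in the worst case, and we find the exact loss.

1. For every $K$ there is a convex nondegenerate problem with a linear objective and $O(K^3)$ variables with the following property. Starting on the trajectory, $K$ Newton barrier steps of bounded positive length yield only $O(K^3\,2^{K/3})$ correct digits (Theorem 4.1). The parameters may be chosen with full knowledge of the problem. The derivatives up to order three are bounded independently of $K$. If any fixed number of higher derivatives must also be bounded, then $2^{1/3}$ is replaced by another constant less than 2.
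2. If the parameters are fixed in advance, a single problem in one variable rules out every R-order above $2^{1/3}$ (Theorem 4.2).
3. The order $2^{1/3}$ is attained locally on every nondegenerate problem with a linear objective and Lipschitz continuous Hessians (Theorem 4.3).

The first statement is the main result. The third carries the step pattern of [11, 13] over to nonlinear constraints and shows that the first is sharp. Hiding a perturbation where a method has not looked, and letting the dimension grow with the number of steps, are standard devices in complexity theory [3, 9]. Here, however, the obstacle is the form of the Newton step and not a lack of information.

Section 2 fixes the setting, and Section 3 relates the sphere of convergence to the order of convergence. Section 4 contains the proofs of the three statements. Section 5 compares the two systems, and Section 6 discusses the scope of the results.

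## 2 Background

### 2.1 Optimality Conditions

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz continuous second derivatives. Let $x^*$ be a local solution with multiplier $z^*$, and let $\mathcal B=\{i: g_i(x^*)=0\}$. As in [14], the problem is *nondegenerate* if

- the gradients $\nabla g_i(x^*)$, $i\in\mathcal B$, are linearly independent;
- $z_i^*>0$ for $i\in\mathcal B$;
- $\nabla^2f(x^*)-\sum_i z_i^*\nabla^2g_i(x^*)$ is positive definite on the orthogonal complement of these gradients.

Problem (1) can always be given a linear objective by minimizing a new variable $y$ subject to $y-f(x)\ge0$ and $g(x)\ge0$. This preserves smoothness and nondegeneracy.

Throughout, $e$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, $y_+=\max\{y,0\}$, and logarithms have base 2.

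### 2.2 The Two Systems and Their Trajectory

With $Z=\operatorname{diag}(z)$, the barrier and perturbed systems are

$$F_B(x;\mu)\equiv\nabla f(x)-\sum_{i=1}^m\frac{\mu}{g_i(x)}\nabla g_i(x)=0,
\qquad
F_P(x,z;\mu)\equiv\begin{bmatrix}\nabla f(x)-\sum_i z_i\nabla g_i(x)\\ Zg(x)-\mu e\end{bmatrix}=0 .$$

For a nondegenerate problem the Jacobian $F_P'$ is nonsingular at $(x^*,z^*)$. For small $\mu>0$ the systems have solutions $x_\mu^*$ and $(x^*_\mu,z^*_\mu)$ with $g(x_\mu^*)>0$, and

$$\|x_\mu^*-x^*\|+\|z_\mu^*-z^*\|=O(\mu) \tag{2}$$

(see [7] and [14, (21)]). These solutions form the *trajectory*.

### 2.3 Newton Logarithmic Barrier Function Method

Fix a bound $\bar\alpha\ge1$ on the step length, and put $A=1+\bar\alpha$. Ordinary damping corresponds to $\bar\alpha=1$.

**Definition** A *schedule* is a sequence of pairs $(\mu_k,\alpha_k)$ with $\mu_k>0$ and $0<\alpha_k\le\bar\alpha$. A *barrier sequence* is a sequence of strictly feasible points such that, for some schedule,

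$$x^{k+1}=x^k-\alpha_k F_B'(x^k;\mu_k)^{-1}F_B(x^k;\mu_k). \tag{3}$$

The definition does not restrict how the schedule is found, and $\mu_k$ need not be monotone. It therefore includes every rule for updating $\mu$ and every line search with steps in $(0,\bar\alpha]$.

## 3 Sphere of Convergence and Order of Convergence

Following [14], the *sphere of convergence* is the largest ball about a solution from whose interior the undamped Newton iteration converges to that solution.

**Definition** A sequence converges to $x^*$ *with R-order* $\rho>1$ if $\|x^k-x^*\|\le C\,2^{-c\rho^k}$ for some $C,c>0$ and all $k$.

Consider the problem in one variable

$$\text{minimize } x\quad\text{subject to } h(x)\ge0, \tag{4}$$

with $h$ concave and $h'>0$. The step (3) becomes

$$x^{k+1}=x^k+\alpha_k\,\frac{h'/h-1/\mu_k}{(h'/h)^2-h''/h}, \tag{5}$$

with $h,h',h''$ evaluated at $x^k$. It does not change if $h$ is multiplied by a positive constant. Where $h$ is a multiple of $x-\xi$, the step maps $v=x-\xi$ to

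$$p_k(v)=(1+\alpha_k)v-\frac{\alpha_k}{\mu_k}v^2 . \tag{6}$$

For $\alpha_k=1$ we have $\mu_k-p_k(v)=(\mu_k-v)^2/\mu_k$. Thus for affine $h$ the sphere of convergence has radius exactly $\mu_k$.

The parabola (6) shows the difficulty. Near its vertex, differences between nearby values of $v$ are strongly contracted, but $v$ itself is at best about halved. Near its positive root, $v$ is greatly reduced, but differences are not contracted. No step does both.

Far from the trajectory this is very costly, even for the simplest linear program.

**Proposition 3.1** *Consider minimizing $\sum_{i=0}^n x_i$ subject to $x\ge0$, starting from $x_i^0=r2^{-i}$ with $r>0$. Every barrier sequence satisfies $\|x^k\|\ge r8^{-k}$ for $k\le n/3$. One Newton step on the perturbed system from $(x^0,e)$ gives $x^*_\mu=\mu e$, for any $\mu>0$.*

**Proof** The second claim is a direct computation. For the first, let $y^k=x^k/\prod_{l<k}(1+\alpha_l)$. By (6), each step applies a map $y\mapsto y(1-y/b)$ to all coordinates of $y^k$. Feasibility forces $b$ to exceed all of them.

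We claim that some final segment $y_i^k,\dots,y_n^k$ is decreasing, has successive ratios at least $1/2$, and has first term $T\ge r8^{-k}$. This holds for $k=0$. If it holds for $k$ and $k+1\le n/3$, then $y_n^k\le r2^{-n}\le T/2$. Delete the terms larger than $T/2$. The first remaining term is at least $T/4$.

On $(0,T/2]$ the map is increasing, and the factor $1-y/b$ is decreasing and at least $1/2$. So the order is preserved, the ratios do not decrease, and the new first term is at least $T/8$. Finally, $x^k\ge y^k$. □

From now on we start exactly on the trajectory, at $x^0=x_\tau^*$. This is the center of a sphere of convergence of the barrier system.

## 4 Theory for the Order of Convergence

### 4.1 Preliminaries

The first lemma quantifies the remark after (6). Let $p(v)=(1+\alpha)v-\beta v^2$ with $\alpha,\beta>0$, and let $t>0$. An offset $\Delta\ne0$ from $t$ is mapped to

$$\Delta^+=p(t+\Delta)-p(t)=\Delta\,\bigl(p'(t)-\beta\Delta\bigr).$$

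Call $\Delta$ *exceptional* for $(p,t)$ if $\tfrac12|p'(t)|<\beta|\Delta|<2|p'(t)|$.

**Lemma 4.1.1**

*(i) If $\Delta$ is not exceptional, then $|\Delta^+|\ge\frac18|\Delta|\min\{1,|\Delta|/t\}$. If in addition $p(t)\le t/4$, then $|\Delta^+|\ge\frac14|\Delta|$.*

*(ii) If $|\Delta_1|\ge4|\Delta_2|>0$, then at most one of $\Delta_1,\Delta_2$ is exceptional. If neither is, then $|\Delta_1^+|/|\Delta_2^+|\ge\frac14|\Delta_1|/|\Delta_2|$.*

**Proof** Let $\omega(\Delta)=\max\{|p'(t)|,\beta|\Delta|\}$. An offset that is not exceptional satisfies

$$\tfrac12|\Delta|\,\omega(\Delta)\le|\Delta^+|\le2|\Delta|\,\omega(\Delta).$$

If $\beta t\ge1/4$, then $\omega(\Delta)\ge|\Delta|/(4t)$. Otherwise $p'(t)=1+\alpha-2\beta t\ge1/2$. If $p(t)\le t/4$, then $\beta t\ge\alpha+3/4$, and so $p'(t)\le-1/2$. This proves (i).

The absolute values of two exceptional offsets have ratio less than 4, and $\omega$ is nondecreasing in $|\Delta|$. This proves (ii). □

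For an integer $q\ge3$, which will be the number of bounded derivatives, define

$$\kappa_j=\frac{q\,2^j}{q+2^j-1}\quad(j\ge0),\qquad \rho=\rho_q=\max_{j\ge0}\ \kappa_j^{1/(j+1)} .$$

The numbers $\kappa_j$ increase with $j$, and $1\le\kappa_j\le\min\{2^j,q\}$. Hence $1<\rho_q<2$. For $q=3$ they begin $1,\frac32,2,\frac{12}5$. Their cubes are at most $2^{j+1}$, with equality for $j=2$, and $\kappa_j^3\le27<2^{j+1}$ for $j\ge4$. Therefore

$$\rho_3=2^{1/3}.$$

**Lemma 4.1.2** *Let $G\ge0$. Let $a_k,c_k$, $0\le k\le l$, be real numbers with $c_0\ge0$ and $c_k\le qa_k$. Suppose that each step $k<l$ is assigned one of the following two types and satisfies the corresponding conditions:*

- *(L) $c_{k+1}\le c_k+G\rho^k$;*
- *(S) $|a_{k+1}-a_k|\le G\rho^k$ and $c_{k+1}\le c_k+(c_k-a_k)_++G\rho^k$.*

*Then $c_l\le\rho^{l+1}\bigl(c_0+3q(l+1)G\bigr)$.*

**Proof** Consider a run of $j$ consecutive steps of type (S) on which $G\rho^k\le\Gamma$. Temporarily number its terms $0,\dots,j$. We claim that

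$$c_j\le\kappa_j(c_0)_++q(j+2)\Gamma. \tag{7}$$

Put $b_i=(c_i-a_i)_+$, and suppose first that $b_0>0$. Since $b_{i+1}\le2b_i+2\Gamma$, we have $b_i+2\Gamma\le2^i(b_0+2\Gamma)$. Summing the increments of $c_i$, and using $c_j\le qa_j$, gives the two bounds

$$c_j\le c_0+(2^j-1)(b_0+2\Gamma),\qquad c_j\le q(c_0-b_0+j\Gamma).$$

Multiply the first by $q$ and the second by $2^j-1$, and add. The terms in $b_0$ cancel, and (7) follows.

Now suppose that $b_0=0$. If all $b_i$ vanish, then $c_j\le c_0+j\Gamma$. Otherwise let $i$ be the first index with $b_i>0$. Then $c_i\le c_0+i\Gamma$, and the first case applies to the remaining $j-i$ steps. Since $\kappa_{j-i}\le\kappa_j\le q$, we again obtain (7).

Return to the original numbering, and append a step of type (L) with $c_{l+1}=c_l$. The $l+1$ steps split into groups, each consisting of $j\ge0$ steps of type (S) followed by one of type (L). For a group leading from index $k$ to $k'=k+j+1$, inequality (7) and $\kappa_j\le\rho^{j+1}$ give

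$$(c_{k'})_+\le\rho^{j+1}(c_k)_++3q(j+1)G\rho^{k'} .$$

Divide by $\rho^{k'}$ and sum over the groups. □

### 4.2 Barrier System: The Lower Bound

We first construct the constraints. Choose a nonzero $C^\infty$ function $\chi\ge0$ supported in $[1,2]$. Scale it so that $\lambda=\int\chi\le1/8$ and $|\chi^{(j)}|\le1$ for $0\le j\le q-2$. Let

$$\Psi(y)=\int_y^\infty(u-y)\chi(u)\,du,\qquad h_s(x)=x-s^q\,\Psi(x/s)\quad(0<s\le1).$$

Then $\Psi''=\chi$ and $\Psi(y)=0$ for $y\ge2$. For $y\le1$ we have $\Psi(y)=\lambda(\bar y-y)$ with a constant $\bar y\in(1,2)$.

Thus $h_s$ is concave, $h_s(x)\le x$, $1\le h_s'\le9/8$, and $|h_s^{(j)}|\le1$ for $2\le j\le q$. Moreover,

$$h_s(x)=x\quad(x\ge2s),\qquad h_s(x)=(1+\lambda s^{q-1})(x-\xi_s)\quad(x\le s), \tag{8}$$

where the root

$$\xi_s=\frac{\lambda\bar y\,s^q}{1+\lambda s^{q-1}}\quad\text{satisfies}\quad \frac\lambda2 s^q\le\xi_s\le\frac s4 . \tag{9}$$

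For a finite set $S\subset(0,\tau/2]$, where $0<\tau\le1$, consider

$$P(S):\qquad\text{minimize } x_0+\sum_{s\in S}x_s\quad\text{subject to } x_0\ge0,\quad h_s(x_s)\ge0\ \ (s\in S).$$

This problem is convex and nondegenerate. Its solution is $x_0^*=0$, $x_s^*=\xi_s$, with multipliers in $[8/9,1]$. By (8), $x_\tau^*=\tau e$.

The step (3) acts on each coordinate separately by (5), with a common schedule. The increment in (5) is at most $\alpha_kh/h'\le\alpha_kx^k$. So in every coordinate

$$x^{k+1}\le A\,x^k. \tag{10}$$

Given an integer $K\ge1$, we choose $S$ as follows. Put

$$r_k=K\lceil\rho^k\rceil,\qquad E_k=Kr_k+2K\log A+1,$$

$$G=q(2K^2+2K\log A+1)+\log(2/\lambda),\qquad B=2q\log(1/\tau)+12qKG,$$

$$N=\lceil(B+G)/K\rceil,\qquad S=\{\tau2^{-jr_k}:\ 0\le k<K,\ 1\le j\le N\}.$$

Then $|S|\le B+G+K$ and

$$qE_k+\log(2/\lambda)\le G\rho^k. \tag{11}$$

Fix a barrier sequence $x^0=\tau e,x^1,\dots,x^K$ for $P(S)$. A shorter sequence can always be continued by short steps. Write $t_k=x_0^k$, so that $t_{k+1}=p_k(t_k)$. Call step $k$ *long* if $t_{k+1}\le2^{-E_k}t_k$. Since $E_k\ge2$, a long step has $p_k(t_k)\le t_k/4$.

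A long step jumps over the curved parts of several constraints and leaves an offset in each. The next lemma shows that the later steps cannot cancel all of these offsets.

**Lemma 4.2.3** *Suppose that step $k<K$ is long and that $\log(1/t_k)\le B\rho^k$. Then there is $s\in S$ such that the offsets $\Delta_l=x_s^l-\xi_s-t_l$ satisfy the following.*

*(i) $|\Delta_{k+1}|\ge2^{-G\rho^k}t_k^q$.*

*(ii) For $k<l<K$, the offset $\Delta_l$ is nonzero and not exceptional for $(p_l,t_l)$, and $\Delta_{l+1}=p_l(t_l+\Delta_l)-p_l(t_l)$.*

**Proof** Let $T=t_k/(2A^K)$. By (10), $t_l\ge2T$ for $l\le k$. In particular $T<\tau$. Take the first $K$ integers $j\ge1$ for which $s=\tau2^{-jr_k}\le T$. Each of these $K$ numbers $s$ satisfies

$$s>T2^{-Kr_k}=A^K2^{-E_k}t_k\ge A^Kt_{k+1}. \tag{12}$$

By (12) and (11), $jr_k\le\log(1/t_k)+E_k\le(B+G)\rho^k\le Nr_k$. So all $K$ numbers belong to $S$.

Fix one of them. Since $t_l\ge2s$ for $l\le k$, the first formula in (8) shows by induction that $x_s^l=t_l$ for $l\le k+1$. Hence $\Delta_{k+1}=-\xi_s$, and (i) follows from (9), (11) and (12).

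By (10) and (12), $x_s^l\le s$ for $k<l\le K$. The second formula in (8) then gives $x_s^{l+1}-\xi_s=p_l(x_s^l-\xi_s)$, which is the recursion in (ii).

It remains to avoid exceptional offsets. Any two of the $K$ numbers $s$ differ by a factor of at least $2^K$. By (9), their offsets at index $k+1$ differ by a factor of at least $2^{qK}/2\ge4^K$.

At each later step, discard the coordinates whose offset is exceptional. By Lemma 4.1.1, at most one is discarded as long as the ratios are at least 4. The remaining offsets stay nonzero, and their ratios fall by a factor of at most 4. There are at most $K-1$ later steps. So the ratios remain at least 4 throughout, and at least one coordinate is never discarded. □

**Theorem 4.1** *For every integer $q\ge3$ and every $\bar\alpha\ge1$ there is a constant $C$ with the following property. Let $K\ge1$, $0<\tau\le1$, and $D=C(K^3+\log(1/\tau))$. Then $P(S)$ has at most $D$ variables, and every barrier sequence for $P(S)$ that starts at $x_\tau^*$ satisfies*

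$$\|x^k-x^*\|_\infty\ \ge\ 2^{-D\rho_q^{\,k}}\qquad(0\le k\le K).$$

*Here $\rho_3=2^{1/3}$, and $\rho_q<2$ for every $q$.*

**Proof** We follow one coordinate at a time, called the witness, and write $\Delta_k$ for its offset. Initially the witness is coordinate $0$, whose offset is zero. Define

$$a_k=\log(1/t_k),\qquad d_k=\max\{t_k^q,|\Delta_k|\},\qquad c_k=\log(1/d_k).$$

Then $c_0=q\log(1/\tau)$ and $c_k\le qa_k$. The witness is changed only at a long step $k$ with $d_k=t_k^q$. From index $k+1$ on, it is then the coordinate supplied by Lemma 4.2.3.

We show by induction that this rule is well defined, that long steps satisfy (L), and that all other steps satisfy (S). Suppose that this holds for the steps before $k$. Lemma 4.1.2 gives

$$c_k\le\rho^{k+1}\bigl(q\log(1/\tau)+3q(k+1)G\bigr)\le B\rho^k. \tag{13}$$

Let $k<K$. If step $k$ is not long, then $-\log A\le a_{k+1}-a_k\le E_k$. This gives the first condition in (S). For the conditions on $c_{k+1}$ there are two cases.

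*Case 1: $d_k=t_k^q$.* Then $a_k=c_k/q\le B\rho^k$. If the step is long, Lemma 4.2.3 applies, and its part (i) gives $c_{k+1}\le c_k+G\rho^k$. If the step is not long, then $c_{k+1}\le qa_{k+1}\le c_k+qE_k\le c_k+G\rho^k$.

*Case 2: $d_k=|\Delta_k|>t_k^q$.* The witness was supplied by Lemma 4.2.3 at an earlier step, so $\Delta_k$ is not exceptional. Lemma 4.1.1(i) gives $c_{k+1}\le c_k+(c_k-a_k)_++3$. If the step is long, it gives $c_{k+1}\le c_k+2$.

Since $G\ge3$, the induction is complete, and (13) holds for all $k\le K$.

If $d_k=t_k^q$, then (13) gives $t_k\ge2^{-B\rho^k}$. Otherwise $d_k$ is the distance between the positive numbers $t_k$ and $x_s^k-\xi_s$, so one of them is at least $2^{-B\rho^k}$. Both are coordinates of $x^k-x^*$. Finally, $B$ and $|S|+1$ are at most $D$ for a suitable $C$. □

The dimension grows in Theorem 4.1 because one problem must defeat all schedules at once. Against a single schedule, one variable suffices for all $k$.

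Let $\mathcal H_\tau$ be the set of concave $C^2$ functions $h$ on $\mathbb R$ such that $h(x)=x$ for $x\ge\tau$, $1\le h'\le2$, and $h''$ has Lipschitz constant at most 2. For $h\in\mathcal H_\tau$, problem (4) is nondegenerate and $x_\tau^*=\tau$.

**Theorem 4.2** *Let $0<\tau\le1$. For every infinite schedule there is $h\in\mathcal H_\tau$ such that the iteration (5), started at $\tau$, either leaves the interior of the feasible set or does not converge to the solution with any R-order greater than $2^{1/3}$.*

**Proof** Suppose that the conclusion fails for some schedule. Take $q=3$, and let $C$ be the constant in Theorem 4.1.

We construct smooth functions $h^0,h^1,\dots\in\mathcal H_\tau$ and indices $0=K_0<K_1<\cdots$, beginning with $h^0(x)=x$. The function $h^j$ will have a root $\xi^j$. It will be affine on $(-\infty,\xi^j+\delta_j]$ for some $\delta_j>0$, with slope $\zeta_j\le\prod_{i<j}(1+2^{-i}/8)<2$.

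By assumption, the iterates $x^k$ for $h^j$ converge to $\xi^j$ from above. So we can choose $k_j>K_j$ such that $x^{k_j}$ is smaller than all earlier iterates and $t=x^{k_j}-\xi^j$ satisfies

$$t<2^{-j},\qquad t\le\tfrac12(x^{K_j}-\xi^j),\qquad A^Kt\le\delta_j,\quad\text{where }K=\bigl\lceil(\log(1/t))^{1/3}\bigr\rceil .$$

Let $S\subset(0,t/2]$ be the set in Theorem 4.1 for this $K$, with $t$ in place of $\tau$. For $s\in S$ consider

$$h^{j,s}(x)=h^j(x)-\zeta_js^3\Psi\bigl((x-\xi^j)/s\bigr).$$

The subtracted term vanishes for $x\ge x^{k_j}$, and it is curved only where $h^j$ is affine. Hence $h^{j,s}\in\mathcal H_\tau$, and it has the properties required of $h^{j+1}$. Its iterates up to index $k_j$ are those of $h^j$, and all its iterates are strictly feasible by assumption.

On $(-\infty,\xi^j+\delta_j]$ we have $h^{j,s}(x)=\zeta_jh_s(x-\xi^j)$. By (10), the next $K$ iterates stay in this interval. After subtraction of $\xi^j$, these iterates for $h^j$ and for the functions $h^{j,s}$ are therefore the coordinates of a barrier sequence for $P(S)$.

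Put $K_{j+1}=k_j+K$. By Theorem 4.1, one of these functions has error at least $2^{-2CK^32^{K/3}}$ at index $K_{j+1}$. Call it $h^{j+1}$.

The difference $h^{j+1}-h^j$ vanishes on $[\tau,\infty)$, and its second derivative is at most $2^{-j}$ in absolute value. So the $h^j$ converge to a function $h\in\mathcal H_\tau$. This function agrees with $h^j$ on $[x^{k_j},\infty)$. It therefore has the same iterates up to index $k_j$, and its root $x^*$ is less than $x^{k_j}$. For $j\ge1$,

$$x^{K_j}-x^*\ \ge\ x^{K_j}-x^{k_j}\ \ge\ \tfrac12(x^{K_j}-\xi^j)\ \ge\ \tfrac12\,2^{-2CK_j^32^{K_j/3}} .$$

This excludes every R-order greater than $2^{1/3}$, a contradiction. □

### 4.3 Barrier System: Attaining the Bound

The maximum defining $\rho_3$ occurs at $j=2$. This suggests two steps at the vertex of the parabola followed by one near its root. That is the pattern of Saigal [11], who built on [13].

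Given a small $\tau>0$, set $t_0=\tau$ and

$$\gamma_k=\begin{cases}1/2,&k\equiv0,1\pmod 3,\\ 1-t_k\log(1/t_k),&k\equiv2\pmod3,\end{cases}
\qquad t_{k+1}=(1-\gamma_k)t_k,\qquad \alpha_k=t_k^2,\qquad \mu_k=\frac{t_k^3}{\gamma_k}. \tag{14}$$

The number $\gamma_k$ is roughly the fraction of the distance to the boundary that step $k$ covers.

Assume that (1) is nondegenerate and that $f$ is linear. Translate so that $x^*=0$. Positive scalings of the constraints do not change $F_B$, so we may also assume that $z_i^*=1$ for $i\in\mathcal B$.

Let $J$ be the matrix with rows $J_i=\nabla g_i(0)^T$, $i\in\mathcal B$, and let $Q_i=\nabla^2g_i(0)$. Then $J$ has full row rank, $\nabla f=J^Te$, and $W=-\sum_{i\in\mathcal B}Q_i$ is positive definite on the null space of $J$.

**Lemma 4.3.4** *Fix $\eta>0$. Suppose that $\|x\|\le\eta t$ and $Jx=t(e+w)$, where $t>0$ and $\|w\|$ are sufficiently small. Then $x$ is strictly feasible. For $\frac12\le\gamma\le1$, the step (3) with $\alpha=t^2$ and $\mu=t^3/\gamma$ is defined, and its result satisfies*

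$$x^+=(1-\gamma)x+O\bigl(t\|w\|+t^2\bigr), \tag{15}$$

$$J_ix^+=t(1+w_i)\bigl(1-\gamma(1+w_i)\bigr)+O\bigl(t^2\|w\|+t^3\bigr)\qquad(i\in\mathcal B). \tag{16}$$

**Proof** Let $\ell_i=J_ix=t(1+w_i)$ and $L=\operatorname{diag}(\ell_i)$. For $i\in\mathcal B$ we have $g_i(x)=\ell_i+O(t^2)>0$. The other $g_i(x)$ are positive and bounded away from zero. Since $f$ is linear, $F_B'(x;\mu)=\mu H$ with

$$H=\sum_{i=1}^m\left(\frac{\nabla g_i\nabla g_i^T}{g_i^2}-\frac{\nabla^2g_i}{g_i}\right)=J^TL^{-2}J+\frac1tM,\qquad\|M\|=O(1).$$

*Estimates for $H^{-1}$.* These are of the kind used in [14, 16]. If $Jv=0$, then

$$v^TMv=t\,v^THv\ge v^TWv-O(\|w\|+t)\|v\|^2.$$

Thus $M$ is bounded and uniformly positive definite on the null space of $J$. It follows that $tH\succeq M+J^TJ/(4t)$ is uniformly positive definite for small $t$. Hence $H^{-1}=O(t)$.

If $Hv=r$, then

$$J^TL^{-2}Jv=r-Mv/t. \tag{17}$$

The right side is $O(\|r\|)$ and $J^T$ is injective, so $Jv=O(t^2\|r\|)$. Therefore $JH^{-1}$ and its transpose are $O(t^2)$. Now take $r=J^Ty$ in (17). Then $Mv/t=O(t\|y\|)$, and so $L^{-2}Jv=y+O(t\|y\|)$. In summary,

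$$H^{-1}=O(t),\qquad JH^{-1}=O(t^2),\qquad JH^{-1}J^T=L^2+O(t^3). \tag{18}$$

*An expansion of $Hx$.* For $i\in\mathcal B$ put $u_i=x^TQ_ix$. Lipschitz continuity of the Hessians gives

$$g_i=\ell_i+\tfrac12u_i+O(t^3),\qquad \nabla g_i=J_i^T+Q_ix+O(t^2),\qquad \nabla^2g_i\,x=Q_ix+O(t^2).$$

Both $\nabla g_i^Tx$ and $g_i^2/\ell_i$ equal $\ell_i+u_i+O(t^3)$. Hence $\nabla g_i^Tx/g_i^2=1/\ell_i+O(t)$. The contribution of constraint $i$ to $Hx$ is

$$\bigl(J_i^T+Q_ix+O(t^2)\bigr)\Bigl(\frac1{\ell_i}+O(t)\Bigr)-\bigl(Q_ix+O(t^2)\bigr)\Bigl(\frac1{\ell_i}+O(1)\Bigr)=\frac{J_i^T}{\ell_i}+O(t).$$

The curvature terms $Q_ix/\ell_i$ have cancelled. Each inactive constraint contributes $O(t)$. Consequently

$$\nabla f=J^Te=tHx+J^Ty+O(t^2),\qquad y_i=1-t/\ell_i=O(\|w\|).$$

Apply (18) and use $t\ell_i+\ell_i^2y_i=\ell_i^2$ to obtain

$$H^{-1}\nabla f=tx+O(t^2\|w\|+t^3),\qquad J_iH^{-1}\nabla f=\ell_i^2+O(t^3\|w\|+t^4). \tag{19}$$

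*The step.* We have

$$x^+=x-\frac\gamma tH^{-1}\nabla f+t^2H^{-1}\sum_{i=1}^m\frac{\nabla g_i}{g_i}.$$

The sum equals $J^TL^{-1}e+O(1)$, so the last term is $O(t^3)$ by (18). Now (15) and (16) follow from (19). □

**Theorem 4.3** *Let (1) be nondegenerate with a linear objective. For all sufficiently small $\tau>0$, the schedule (14) generates a barrier sequence from $x^0=x_\tau^*$, and*

$$\|x^k-x^*\|=O\Bigl(\tau^{\,2^{\lfloor k/3\rfloor-1}}\Bigr).$$

*In particular, the sequence converges with R-order $2^{1/3}$.*

**Proof** Let $\Lambda_j=\log(1/t_{3j})$. By (14), for large $\Lambda_0$,

$$\Lambda_{j+1}=2(\Lambda_j+2)-\log(\Lambda_j+2)\ge2\Lambda_j\Bigl(1-\frac{\log\Lambda_j}{2\Lambda_j}\Bigr)\ge\tfrac32\Lambda_j .$$

Thus $\sum_j(\log\Lambda_j)/(2\Lambda_j)\le1/2$ when $\tau$ is small. Multiplying the inequalities then gives $\Lambda_j\ge2^{j-1}\Lambda_0$. It remains to show that the iterates are defined, strictly feasible, and of size $O(t_k)$.

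Define $w^k$ by $Jx^k=t_k(e+w^k)$. By (2), $\|x^0\|\le\eta_0\tau$ for some constant $\eta_0$. Also $g_i(x^0)=\tau/(z_\tau^*)_i=\tau+O(\tau^2)$ for $i\in\mathcal B$, so $\|w^0\|=O(\tau)$. We use Lemma 4.3.4 with $\eta=\eta_0+1$.

For $\gamma_k=1/2$, the main term in (16) is $t_{k+1}(1-(w_i^k)^2)$. Hence

$$\|w^{k+1}\|=O(\|w^k\|^2+t_k^2),\qquad \Bigl\|\frac{x^{k+1}}{t_{k+1}}-\frac{x^k}{t_k}\Bigr\|=O(\|w^k\|+t_k).$$

For $\gamma_k=1-\sigma$ with $\sigma=t_k\log(1/t_k)$, we obtain

$$\|w^{k+1}\|=O\Bigl(\frac{\|w^k\|+t_k^2}{\sigma}\Bigr),\qquad \Bigl\|\frac{x^{k+1}}{t_{k+1}}-\frac{x^k}{t_k}\Bigr\|=O\Bigl(\frac{\|w^k\|+t_k}{\sigma}\Bigr).$$

Write $t=t_{3j}$, and suppose that $\|w^{3j}\|\le\sqrt t$, as is true for $j=0$. The next three values of $\|w^k\|$ are $O(t)$, $O(t^2)$, and $O(t/\Lambda_j)$. Since $\sqrt{t_{3j+3}}\ge t/4$, we have $\|w^{3j+3}\|\le\sqrt{t_{3j+3}}$ for small $\tau$.

Each of the three steps changes $x^k/t_k$ by $O(1/\Lambda_j)$. The total change over all cycles is $O(1/\Lambda_0)$, which is at most 1 for small $\tau$. By induction, the hypotheses of Lemma 4.3.4 hold at every iterate, and $\|x^k\|\le\eta t_k$. □

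### 4.4 Perturbed System

Fast local convergence of primal-dual methods is well known [6, 8]. We include a short proof of the version that we need, which uses full steps and a fixed schedule. Write $v=(x,z)$.

**Theorem 4.4** *Let (1) be nondegenerate. There is $\theta>0$ such that the following holds for all sufficiently small $\tau>0$. Let $v^0=(x_\tau^*,z_\tau^*)$, $\nu_0=\tau$, and*

$$\nu_{k+1}=\theta\nu_k^2,\qquad v^{k+1}=v^k-F_P'(v^k)^{-1}F_P(v^k;\nu_{k+1}).$$

*Then $g(x^k)>0$, $z^k>0$, and $\|v^k-v^*\|=O\bigl((\theta\tau)^{2^k}\bigr)$.*

**Proof** Choose a ball about $v^*$ in which $F_P'$ is Lipschitz continuous with bounded inverse and $\|v-v^*\|=O(\|F_P(v;0)\|)$. By strict complementarity we may also assume that, for each $i$, one of $z_i$ and $g_i(x)$ is positive throughout the ball.

Suppose that $v^k$ lies in the ball and that $\|F_P(v^k;\nu_k)\|\le\nu_k/2$. This holds for $k=0$. Then $z_i^kg_i(x^k)>0$, so both factors are positive. Also $\|v^k-v^*\|=O(\nu_k)$.

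If $\theta\tau<1$, then $\nu_{k+1}\le\nu_k\le\tau$ and the Newton step is $O(\nu_k)$. So $v^{k+1}$ lies in the ball, and $\|F_P(v^{k+1};\nu_{k+1})\|\le C'\nu_k^2$ with $C'$ independent of $\theta$. The choice $\theta=2C'$ completes the induction. □

## 5 Comparison of the Two Systems

The constants in Theorems 4.3 and 4.4, including the thresholds for $\tau$, depend only on

- the dimensions and the constant in (2);
- bounds for the derivatives and their Lipschitz constants in a fixed ball about $x^*$;
- the margins in the nondegeneracy conditions, including the values of the inactive constraints.

For problem (4) with $h\in\mathcal H_\tau$, these quantities are bounded uniformly in $h$ and in $\tau\le1$. In particular, at the starting point $|x_\tau^*-x^*|\le\tau$ and $|z_\tau^*-z^*|\le\tau^2$.

Hence there is an absolute constant $\tau_0>0$ such that, for $\tau\le\tau_0$, each of the two schedules works for every $h\in\mathcal H_\tau$ with the same constants. Together with Theorem 4.2, this shows that $2^{1/3}$ is exactly the best R-order that a barrier schedule can guarantee on $\mathcal H_\tau$. It also gives the following comparison on a single problem.

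**Theorem 5.1** *Fix $\bar\alpha\ge1$ and $0<\tau\le\tau_0$. For every sufficiently small $\varepsilon>0$ there is a convex nondegenerate problem with a linear objective, constraint derivatives of orders one to three bounded by $9/8$, and $O((\log\log(1/\varepsilon))^3)$ variables, for which the following holds. Starting from the point of the trajectory with parameter $\tau$, the accuracy $\|x^k-x^*\|\le\varepsilon$ is reached*

*(i) by strictly feasible full Newton steps on the perturbed system within $\log\log(1/\varepsilon)+O(1)$ steps;*

*(ii) by some barrier sequence within $3\log\log(1/\varepsilon)+O(1)$ steps;*

*(iii) by no barrier sequence in fewer than $3\log\log(1/\varepsilon)-O(\log\log\log(1/\varepsilon))$ steps.*

**Proof** Take the problem $P(S)$ of Theorem 4.1 with $q=3$ and $K=\lceil3\log\log(1/\varepsilon)\rceil$. Then $D=O(K^3)$. If a barrier sequence has error at most $\varepsilon$ at an index $k\le K$, then $D2^{k/3}\ge\log(1/\varepsilon)$. This gives (iii).

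Both Newton iterations act on the coordinates of $P(S)$ separately, and every constraint belongs to $\mathcal H_\tau$. Apply Theorems 4.4 and 4.3 to each coordinate, with target accuracy $\varepsilon/\sqrt D$. Replacing $\varepsilon$ by $\varepsilon/\sqrt D$ changes $\log\log(1/\varepsilon)$ by $O(1)$. This gives (i) and (ii). □

## 6 Conclusions

The expectation in [14] that a shrinking sphere of convergence costs iterations is correct in the worst case, and no tuning of the barrier parameters or of bounded step lengths removes the cost. For nondegenerate problems with a linear objective and Lipschitz continuous Hessians, started on the trajectory near the solution, the cost is now known exactly. The barrier method needs asymptotically three Newton steps to double the number of correct digits, while one step suffices for the primal-dual method.

The lower bounds concern steps of the form (3). They do not cover extrapolation or modified Hessians, and they show that some departure from (3) is necessary for a guarantee of order two. Against schedules that depend on the problem, our examples have dimension cubic in the number of steps, and we make no claim about a fixed dimension.

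Three questions remain open here. We have not shown that $\rho_q$ is sharp for $q>3$. Our bounds on the order do not apply to the smaller class of linear programs. Finally, if a nonlinear objective is not first moved into the constraints, the best worst-case order is at most $2^{1/3}$, but we have not determined its value.
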